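# Sharp Limits on the Age-of-Information Gain of Parallel Servers over a Single Preemptive Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a status update system can gain over one optimally preempted bufferless server by using parallel servers, replication, unlimited storage, resumption and arbitrary causal scheduling. Service requirements are independent, unknown until completed, and arbitrarily distributed. With Poisson arrivals, $n$ identical servers and at most $r$ copies per update, the supremum of the factor by which the average age of information (AoI) can be reduced is exactly $n+r$, provided $n+r\ge3$. With updates generated at will, it is exactly $n$, provided $n\ge3$. Both results are cases of a law for unlike servers: the reciprocal of the average AoI is at most a weighted sum of the reciprocals of the single-server optima, as long as no single reciprocal exceeds a third of that sum. For the average peak AoI (PAoI), the law holds without this condition. We also give an unconditional AoI bound relative to tuned threshold-based preemption.

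## I. Introduction

The AoI at a monitor is the time elapsed since the generation of the freshest update it has received [1]. The PAoI records its values just before receptions [2]. Akar, Moltafet, Ulukus, Codreanu and Yates [3] compute both averages for a bufferless server with Poisson arrivals and general service times, when preemption depends on the age of the update in service. They then tune threshold-based preemption (TP) to get as much as possible out of that server.

Once preemption has been optimized, further improvement requires more resources. Extra servers add capacity, but they also hedge against long service times and can be staggered in time. Storage keeps the servers supplied and preserves interrupted work. One might expect these effects to compound into a gain that is more than proportional to the resources. We show that, for three or more units of resources, they do not.

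For the mean time to a first completion, statements of this kind follow from the theory of restarts [10], [11]. Average AoI also depends on how regularly updates are received and how stale they are on reception, and the restart argument determines the gain only up to a factor of two. The exact constant must also account for the way each reception devalues the updates in progress on the other servers.

The contributions are as follows.

- We derive an explicit lower bound on the average AoI of every causal discipline on parallel servers with independent service requirements. It uses only the lifetime statistics of a single update on each server.
- We show that reciprocal optimal ages combine at most additively, with explicit weights, when no server dominates. For identical servers, the largest gain is $n+r$ under Poisson arrivals and $n$ under at-will generation, whenever that number is at least three.
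- Without the dominance condition, we prove the same law for PAoI and a slightly weaker AoI law relative to the tuned TP policy of [3].
- We show that none of the weights can be reduced.

Section II reviews earlier work and Section III defines the metrics. Section IV gives the model and the theorems. Section V proves the bounds, Section VI constructs the extremal examples, and Section VII concludes.

## II. Related Work

For one server, the analysis of [3] is extended to several sources in [4]. Constant cutoffs are optimized jointly with waiting in [5], and [6] shows that a fixed threshold minimizes PAoI under at-will generation. Banerjee and Ulukus [7] propose, in discrete time, a policy that changes its preemption threshold once the AoI exceeds a given level. Our two-threshold policies follow that idea. Li, İnce and Uysal [8] derive optimality equations for causal preemption at one bufferless server, under both Poisson and at-will generation.

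For several servers, Bedewy, Sun and Shroff [9] allow buffers and replication. They identify an optimal policy for exponential service, and a policy within an additive gap of optimal for new-better-than-used service. Particular multi-server policies are analyzed in [12], [13]. These works do not bound the gain over an optimally preempted single server for arbitrary service laws.

The ratio $\theta(\tau)$ used below is the mean restart time of Luby, Sinclair and Zuckerman [10], with the wait for an arrival added. Parallel restarts are studied in [11], and our PAoI proof adapts this restart accounting. We also use potential functions, Chebyshev's covariance inequality and the crossing criterion for convex order, all of which are standard. To our knowledge, Lemma 1, Proposition 1 and the resulting AoI laws are new.

## III. AoI and PAoI

The system starts empty, with $\Delta(0)=0$. A *reception* is an instant at which the monitor obtains an update fresher than all those it already has. Let $R_k$ be the time of the $k$th reception and $G_k$ the generation time of the freshest update then received, with $G_0=R_0=0$. Put $U_k=R_k-G_k$. Then $\Delta(t)=t-G_k$ on $[R_k,R_{k+1})$, and the $k$th peak is $\Phi_k=R_{k+1}-G_k$. A peak is infinite if the reception ending it never occurs. The averages are

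$$
\bar\Delta=\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Delta(t)\,dt,
\qquad
\bar\Phi=\liminf_{K\to\infty}\frac1K\,\mathbb E\sum_{k=0}^{K}\Phi_k .
$$

Every upper bound that we prove for a particular policy also holds with $\limsup$.

## IV. System Model

There are $J$ server types. Type $j$ has $n_j\ge1$ servers and a service law $F_j$ on $(0,\infty)$. No density or finite moment is assumed. We treat two kinds of source.

- **Poisson.** Updates arrive at rate $\lambda$, and each has $r_j\ge1$ copies available for service by type $j$. Put $\delta=1/\lambda$ and $m_j=n_j+r_j$.
- **At will.** The scheduler generates updates whenever it wishes, with any number of copies, finitely many in each bounded interval. Put $\delta=0$ and $m_j=n_j$.

A copy of type $j$ has a service requirement with law $F_j$. Requirements are independent of each other and of the Poisson arrivals. A retransmission with a new requirement counts as another copy. An update reaches the monitor as soon as one of its copies has received its required service.

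A *discipline* serves each copy at a rate in $[0,1]$, with total rate at most $n_j$ on type $j$. It may use the entire past and independent randomization, but it learns about a requirement only by observing whether the copy has completed. Storage is unlimited, and idling, discarding, resumption and processor sharing are allowed.

The benchmark for type $j$ is one *bufferless* server with law $F_j$ and the same source. It uses one copy per update and holds at most one update. An update is lost if it is not admitted upon generation or is later displaced. Let $\Delta_j^*$ and $\Phi_j^*$ be the infima of $\bar\Delta$ and $\bar\Phi$ over the causal policies of this server. We assume $\Delta_j^*>0$, which is automatic for a Poisson source.

Under TP with threshold $\tau$, an admitted update with requirement $S$ is *protected* for the time $\min(S,\tau)$. Poisson arrivals during protection are discarded. The first arrival afterwards is admitted, and it preempts the old update if necessary. An at-will source generates the next update as soon as protection ends. Let $\Delta_j^{\rm TP}$ be the infimum of the average AoI over $\tau$. A *two-threshold policy* uses one threshold when the AoI at admission is below a fixed level, and another otherwise.

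**Theorem 1.** *Every discipline satisfies*

$$
\frac1{\bar\Delta}\le\max\Big\{\sum_{j=1}^J\frac{m_j}{\Delta_j^*},\ \max_j\frac{3}{\Delta_j^*}\Big\}. \tag{1}
$$

*This remains true if each $\Delta_j^*$ is the infimum over two-threshold policies only.*

**Theorem 2.** *Every discipline satisfies*

$$
\frac1{\bar\Delta}\le\sum_{j=1}^J\frac{m_j}{\Delta_j^{\rm TP}}\Big(1+e^{-\Delta_j^{\rm TP}/\bar\Delta}\Big). \tag{2}
$$

**Theorem 3.** *Every discipline satisfies* $\ 1/\bar\Phi\le\sum_j m_j/\Phi_j^*$.

**Theorem 4.** *Fix the kind of source, the numbers $n_j$ and $r_j$, and any $g_1,\dots,g_J>0$. There is a sequence of service laws, disciplines and (for a Poisson source) arrival rates along which $\Delta_j^*$, $\Delta_j^{\rm TP}$ and $\Phi_j^*$ all tend to $g_j$, while*

$$
\limsup\ \max\{\bar\Delta,\bar\Phi\}\le\Big(\sum_j m_j/g_j\Big)^{-1}.
$$

For one server type with $m\ge3$, Theorems 1 and 4 show that the supremum of $\Delta^*/\bar\Delta$ is exactly $m$. For unlike servers and an at-will source, (1) is the formula for resistors in parallel, whenever no server supplies more than a third of the sum.

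## V. Analytical Method

The method has three steps. We first summarize the lifetime statistics of each server type in a convex function $c$. We then bound every discipline in terms of these functions. Finally, we show that a large $c$ would give the single server a preemption policy better than its optimum.

### A. Lifetime of an Update

Fix a type and drop its index. Write $\bar F=1-F$. For finite $\tau>0$ with $F(\tau)>0$, define

$$
N(\tau)=\delta+\int_0^\tau\bar F(x)\,dx,\qquad
\theta(\tau)=\frac{N(\tau)}{F(\tau)},
$$

$$
b(\tau)=\frac1{N(\tau)}\int_0^\tau x\bar F(x)\,dx,\qquad
u(\tau)=\mathbb E[S\mid S\le\tau].
$$

The two integrals equal $\mathbb E\min(S,\tau)$ and $\frac12\mathbb E\min(S,\tau)^2$. Hence

$$
u\le\theta,\qquad u^2\le2\theta b. \tag{3}
$$

For $a\ge0$, let

$$
c(a)=\sup_\tau\ \max_{0\le\alpha\le1}\ \frac{\alpha\,(a-\alpha b(\tau))}{\theta(\tau)}. \tag{4}
$$

We call the inner maximum the *term of $\tau$*. It equals $a^2/(4b\theta)$ for $a\le2b$, and $(a-b)/\theta$ for $a\ge2b$.

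Lemma 3, whose proof does not use this or the next subsection, shows that $\inf\theta\ge\Delta^*/2>0$. Thus $c$ is finite, convex and nondecreasing, with $c(0)=0$. The ratio $c(a)/a$ is positive, bounded and nondecreasing. Replacing $\alpha$ by $s\alpha$ gives $c(sa)\ge s^2c(a)$ for $0\le s\le1$, so $c(a)/a^2$ is nonincreasing.

In the next lemma, $y(x)$ stands for the AoI reduction that a copy would produce by completing after $x$ units of service. It decreases when other updates are received.

**Lemma 1.** *Let $y,w:[0,\infty)\to[0,\infty)$ be nonincreasing, with $w=0$ wherever $y=0$. Reading $w/y$ as zero at those points,*

$$
\mathbb E\,w(S)\le\delta\,\frac{w(0)}{y(0)}\,c(y(0))+\mathbb E\int_0^S\frac{w(x)}{y(x)}\,c(y(x)+x)\,dx. \tag{5}
$$

*Proof.* Both sides are linear in $w$. By decomposing $w$ into level sets and taking monotone limits, we may assume that $w$ is the indicator of $[0,\tau]$, that $y>0$ there, and that $F(\tau)>0$.

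Let $X$ have mass $\delta/N(\tau)$ at zero and density $\bar F/N(\tau)$ on $(0,\tau]$. Its mean is $b=b(\tau)$, and the right side of (5) equals $N(\tau)\,\mathbb E[c(y(X)+X)/y(X)]$. Choosing $\alpha=\min(1,y/b)$ in (4) gives

$$
\frac{c(y+x)}{y}\ge\frac1{\theta(\tau)}\Big(1+\frac{x-b}{\max(y,b)}\Big).
$$

Since $1/\max(y(x),b)$ is nondecreasing in $x$,

$$
\mathbb E\frac{X-b}{\max(y(X),b)}\ge\mathbb E\frac{X-b}{\max(y(b),b)}=0 .
$$

The right side of (5) is therefore at least $N(\tau)/\theta(\tau)=F(\tau)$. ∎

### B. A Lower Bound for Every Discipline

Let $c_j$ be the function (4) for type $j$, and put

$$
C(a)=\sum_jm_jc_j(a),\qquad \Lambda(a)=\frac{C(a)}a,\qquad
P(a)=e^{-\int_0^a\Lambda},\qquad
\beta=\frac{\int_0^\infty aP(a)\,da}{\int_0^\infty P(a)\,da}.
$$

Thus $\beta$ is the mean of an age process that is reset to zero at rate $\Lambda(a)$ when its value is $a$. Throughout, $Z$ is exponential with mean one.

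**Proposition 1.** *Every discipline has $\bar\Delta\ge\beta$. Moreover,*

$$
\sum_jm_j\,\mathbb E\,c_j(\beta Z)\ge1. \tag{6}
$$

*Proof.* **Step 1: a potential function.** The function $P$ decays exponentially. Define

$$
H(a)=\frac1{P(a)}\int_0^a(\beta-x)P(x)\,dx=\frac1{P(a)}\int_a^\infty(x-\beta)P(x)\,dx .
$$

Then $H\ge0$, $H(0)=0$, and

$$
H'(a)=\beta-a+\Lambda(a)H(a). \tag{7}
$$

First, $H$ is nondecreasing. For $a\le\beta$ this is clear from (7). For $x>\beta$, the function $(x-\beta)/\Lambda(x)=(1-\beta/x)\,x^2/C(x)$ is nondecreasing. Since $\int_a^\infty\Lambda P=P(a)$, we obtain $H(a)\ge(a-\beta)/\Lambda(a)$ for $a>\beta$. By (7), $H'(a)\ge0$.

Second, $H(a)/a$ is nonincreasing. Fix $a>0$, and put $\mu=H(a)/a$ and $Q(x)=P(x)(H(x)-\mu x)$. By (7), $Q'=P\chi$, where

$$
\chi(x)=\beta-\mu-x+\mu C(x)
$$

is convex. Since $Q$ vanishes at $0$, $a$ and $\infty$, the function $\chi$ has a zero on each side of $a$. Hence $H'(a)-\mu=\chi(a)\le0$, which proves the claim. In particular, $H(a)\le\beta a$.

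**Step 2: weights for the copies.** Fix $T$ and a copy $i$ of type $j$, generated at time $a_i\le T$. For $a_i\le t\le T$, define

$$
s_i(t)=t-a_i,\qquad y_i(t)=(\Delta(t-)-s_i(t))^+,\qquad
w_i(t)=y_i(t)\,\frac{H(\Delta(t-))}{\Delta(t-)} .
$$

Set $w_i=0$ when $y_i=0$, and set $y_i=w_i=0$ after $T$.

The process $y_i$ is nonincreasing. While it is positive, $\Delta(t-)=y_i+s_i$. By Step 1, the function $yH(y+s)/(y+s)$ is nondecreasing in $y$ and nonincreasing in $s$. Hence $w_i$ is nonincreasing. If copy $i$ causes a reception, then $H(\Delta)$ drops by

$$
H(y_i+s_i)-H(s_i)\le w_i,
$$

again because $H(a)/a$ is nonincreasing.

Condition on all the randomness except the requirement $S_i$. Consider the run in which copy $i$ never completes. It does not depend on $S_i$, and it agrees with the actual run until that copy completes. Let $y(x)$ and $w(x)$ be the values of $y_i$ and $w_i$ in this run when the copy first attains service $x$. Set both to zero if it never does.

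Lemma 1 applies to these functions. Attained service is at most $s_i$, so $y(x)+x$ is at most the current AoI whenever $y(x)>0$. Put $\xi_j(a)=H(a)c_j(a)/a$. The expected drop caused by copy $i$ up to time $T$ is then at most the expectation of

$$
\delta\,\xi_j(\Delta(a_i-))+\int_{a_i}^T\xi_j(\Delta(t))\,\rho_i(t)\,dt, \tag{8}
$$

where $\rho_i$ is its actual service rate.

**Step 3: summation.** Sum (8) over all copies of type $j$. The second terms add up to at most $n_j\int_0^T\xi_j(\Delta)\,dt$. The first terms vanish for an at-will source. For a Poisson source, their sum has mean $r_j\,\mathbb E\int_0^T\xi_j(\Delta)\,dt$, because $\Delta(t-)$ is predictable and $\lambda\delta=1$.

The total drop of $H(\Delta)$ on $[0,T]$ equals $\int_0^TH'(\Delta)\,dt-H(\Delta(T))$. Therefore

$$
\mathbb E\int_0^TH'(\Delta)\,dt-\mathbb EH(\Delta(T))\le\mathbb E\int_0^T\Lambda(\Delta)H(\Delta)\,dt .
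$$

All terms are finite because $\Delta\le T$. Put $A_T=\mathbb E\int_0^T\Delta\,dt$. On every path, $\Delta(T)^2/2\le\int_0^T\Delta\,dt$. Using (7), we get

$$
\beta T\le A_T+\beta\,\mathbb E\Delta(T)\le A_T+\beta\sqrt{2A_T}.
$$

It follows that $\liminf A_T/T\ge\beta$.

**Step 4: proof of (6).** Let $Y$ have density $p_1=P/\int P$, and let $p_2$ be the density of $\beta Z$. Both have mean $\beta$. Integration by parts gives $\mathbb E\,C(Y)=1$.

The function $\log(p_1/p_2)$ is concave, so $\{p_1>p_2\}$ is an interval. If it is empty, the two laws coincide. Otherwise it is bounded, since an unbounded interval would give $Y$ the larger mean. Let $\ell$ be the affine function that agrees with $C$ at its endpoints. Convexity of $C$ gives $(C-\ell)(p_1-p_2)\le0$ everywhere. Integrating, $\mathbb E\,C(Y)\le\mathbb E\,C(\beta Z)$. ∎

### C. What Preemption Achieves on One Server

We return to one bufferless server.

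**Lemma 2.** *Let a policy choose its threshold from a finite set, according to the AoI $y$ at admission. Let $g>0$, and let $h$ be concave and nondecreasing, with $h(0)=0$ and right derivative $h'\le\nu$. Suppose that for every $y\ge0$, the statistics of the chosen threshold satisfy*

$$
\theta\,(y+b-g+\nu)-(\theta-u)\,(\nu-h'(y))\le h(y). \tag{9}
$$

*Then the policy has average AoI at most $g$.*

*Proof.* We track $\int_0^t(\Delta-g)+h(\Delta(t))$. Over a protected period of length $\sigma=\min(S,\tau)$, the integral grows by $(y-g)\sigma+\sigma^2/2$. The change in $h(\Delta)$ is at most $\nu S-h(y)$ if $S\le\tau$, and at most $\tau h'(y)$ otherwise.

Outside protection, the tracked quantity grows at rate $\Delta-g+h'(\Delta)$, and late completions only reduce it. Admissions then occur at rate $\lambda$. In expectation, this growth can therefore be charged as $\delta(y-g+h'(y))$ per admission. An at-will source has no unprotected time and has $\delta=0$.

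Since $\delta+\tau\bar F(\tau)=N-uF$, the expected charge per admission is at most

$$
N(y+b-g)+\nu uF+(N-uF)h'(y)-Fh(y).
$$

This is nonpositive by (9). The number of admissions by time $T$ has finite mean, and the last protected period ends by $T+\tau_{\max}$. Summing over admissions gives $\mathbb E\int_0^T\Delta\le g(T+\tau_{\max})$. ∎

**Lemma 3.** *TP with threshold $\tau$ has average AoI at most $\theta(\tau)+b(\tau)$. If every TP policy has average AoI at least $g>0$, then for all $\tau$ and $a$,*

$$
\theta(\tau)+b(\tau)\ge g,\qquad \theta(\tau)\ge\frac g2,\qquad c(a)\le\frac{a+(a-g)^+}{g}. \tag{10}
$$

*Proof.* Lemma 2 with $h(y)=\theta y$ and $\nu=\theta$ gives the first assertion, and hence the first inequality.

For the second, fix $\tau_1$ and let $\theta'=\inf_{\tau\le\tau_1}\theta(\tau)$. For $x\le\tau\le\tau_1$, we have $F(\tau)-F(x)\le F(\tau)\bar F(x)$, and so

$$
N(\tau)-N(x)\le\theta(\tau)F(\tau)-\theta'F(x)\le N(\tau)\bar F(x)+(\theta(\tau)-\theta')F(\tau).
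$$

The integral of the left side over $0\le x\le\tau$ is $N(\tau)b(\tau)$. Since $\int_0^\tau\bar F\le\theta(\tau)$, it follows that

$$
b(\tau)\le\theta(\tau)+\tau_1\big(1-\theta'/\theta(\tau)\big).
$$

If $\theta'>0$, a minimizing sequence gives $g\le2\theta'\le2\theta(\tau_1)$. The case $\theta'=0$ cannot occur, because a minimizing sequence would have $\tau\to0$ and hence $\theta+b\to0$.

Finally, consider the terms of $c(g)$. If $2b\le g$, the term is $(g-b)/\theta\le1$. Otherwise it is at most $g/(2\theta)\le1$. Thus $c(g)\le1$, and convexity gives $c(a)\le a/g$ on $[0,g]$. Beyond $g$, the slope of $c$ is at most $2/g$. ∎

The excess $(a-g)^+$ in (10) comes from thresholds that complete quickly but deliver stale updates. A two-threshold policy can reserve these for times when the AoI is large. The next lemma quantifies this.

**Lemma 4.** *Suppose every two-threshold policy has average AoI at least $1$. Fix $\tau_0$ with statistics $\theta_0,b_0,u_0$, and let $0<L\le\theta_0-u_0$. Put*

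$$
\gamma=\theta_0+b_0-1\ge0,\qquad k(a)=L(e^{a/L}-1)-a .
$$

*Then, for $a\ge1$,*

$$
c(a)-a\le2b_0(a-1)+\gamma k(a). \tag{11}
$$

*Proof.* TP policies are two-threshold policies, so (10) holds with $g=1$. Fix $\tau$ with statistics $\theta,b,u$. If $a<2b$ or $\theta\ge1$, its term is at most $a$. It remains to bound $(a-b)/\theta-a$ when $\frac12\le\theta<1$.

If $b<b_0$, then $1-\theta\le b$ gives $(a-b)/\theta-a\le b(a-1)/\theta\le2b_0(a-1)$.

Now let $b\ge b_0$. For $0<g<1$, put $\gamma'=\theta_0+b_0-g$, $\nu=g-b_0$, and

$$
h_0(y)=\theta_0y-\gamma'L(e^{y/L}-1),\qquad h_1(y)=\theta(y+b-b_0).
$$

The function $h_0$ is concave, with $h_0'(0)=\nu$ and $h_0(0)=0\le h_1(0)$. We claim that $h_0\le h_1$ everywhere.

If not, let $y_1=\inf\{y:h_0(y)>h_1(y)\}$. Then $h_0(y_1)=h_1(y_1)$ and $h_0'(y_1)\ge\theta$. Let $h$ equal $h_0$ below $y_1$ and $h_1$ from $y_1$ onward. This function is concave and increasing, with $h(0)=0$ and $h'\le\nu$.

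Use threshold $\tau_0$ when $y<y_1$ and threshold $\tau$ otherwise. For $y<y_1$, the left side of (9) is

$$
\theta_0y-(\theta_0-u_0)\gamma'(e^{y/L}-1)\le h_0(y).
$$

For $y\ge y_1$, it is at most $h_1(y)$ by (3). Lemma 2 gives an average AoI of at most $g<1$. This contradiction proves the claim.

Letting $g\uparrow1$, we obtain

$$
(1-b_0)y-\gamma k(y)\le\theta(y+b-b_0)\qquad(y\ge0).
$$

Set $y=\theta a$ and divide by $\theta^2$:

$$
\frac{a-b}\theta-a\le\frac{b_0(a-1)}\theta+\gamma\,\frac{k(\theta a)}{\theta^2}.
$$

The power series of $k$ has nonnegative coefficients and starts at degree two, so $k(\theta a)\le\theta^2k(a)$. Together with $\theta\ge\frac12$, this gives (11). ∎

**Lemma 5.** *If every two-threshold policy has average AoI at least $g>0$, then*

$$
\mathbb E\,c(sZ)\le s/g\qquad\text{for }0<s\le g/3. \tag{12}
$$

*Proof.* Rescale time so that $g=1$. Since $c(a)/a$ is nondecreasing, it suffices to take $s=1/3$. With $D(a)=c(a)-a$, we must show that $\int_0^\infty9e^{-3a}D(a)\,da\le0$.

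The function $D$ is convex, with $D(0)=0$ and $D(1)\le0$. Put $\varepsilon=-2D(1/2)\ge0$. Then $D(a)\le-\varepsilon\min(a,1-a)$ on $[0,1]$, and

$$
\int_0^19e^{-3a}D(a)\,da\le-(1-e^{-3/2})^2\varepsilon\le-0.6\,\varepsilon .
$$

It remains to prove that

$$
V:=\int_1^\infty9e^{-3a}D(a)\,da\le0.6\,\varepsilon. \tag{13}
$$

By (10), $V\le e^{-3}<0.05$. This settles the case $\varepsilon\ge1/12$.

Suppose $\varepsilon<1/12$. Choose $\tau_0$ whose term in $c(1/2)$ is $(1-\varepsilon')/2$, where $\varepsilon\le\varepsilon'<1/12$ and $\varepsilon'$ is arbitrarily close to $\varepsilon$. Then $b_0\le1/4$. Indeed, otherwise (10) would give $b_0\theta_0\ge3/16$, and the term would be $1/(16b_0\theta_0)\le1/3$.

Hence $1-2b_0=\theta_0(1-\varepsilon')$. With $\gamma$ as in Lemma 4,

$$
\gamma+b_0=\theta_0\varepsilon'\le\tfrac{12}{11}\varepsilon'<\tfrac1{11}. \tag{14}
$$

By (3) and $\theta_0\ge1-b_0$,

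$$
\theta_0-u_0\ge\theta_0-\sqrt{2\theta_0b_0}\ge1-b_0-\sqrt{2b_0(1-b_0)}. \tag{15}
$$

For $1/3<L\le\theta_0-u_0$, integrating (11) gives $V\le0.1\,b_0+\gamma I(L)$, where

$$
I(L)=\int_1^\infty9e^{-3a}k(a)\,da=e^{-3}\Big(\frac{9L^2e^{1/L}}{3L-1}-3L-4\Big).
$$

We choose $L$ from the following table. Each choice is admissible because the right side of (15) is decreasing in $b_0$ and is at least $L$ at the upper endpoint of the row. The last column follows from (14).

| Range of $b_0$ | $L$ | $I(L)$ is at most | $\gamma$ is at most |
|---|---|---|---|
| $[0,\ 0.035]$ | $0.7$ | $0.53$ | $0.091$ |
| $[0.035,\ 0.06]$ | $0.6$ | $0.78$ | $0.056$ |
| $[0.06,\ 1/11]$ | $0.5$ | $1.39$ | $0.031$ |

In every row, $(I(L)-0.55)\gamma\le0.45\,b_0$. In the first row the left side is nonpositive. For the other two, $0.23\cdot0.056<0.45\cdot0.035$ and $0.84\cdot0.031<0.45\cdot0.06$.

Consequently, $V\le0.55(\gamma+b_0)\le0.6\,\varepsilon'$ by (14). Letting $\varepsilon'\to\varepsilon$ proves (13). ∎

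### D. Derivation of the AoI and PAoI Limits

*Proof of Theorem 1.* Under either definition of $\Delta_j^*$, Lemma 5 applies to type $j$ with $g=\Delta_j^*$. If $\beta>\Delta_j^*/3$ for some $j$, then (1) follows from $\bar\Delta\ge\beta$. Otherwise, (6) and (12) give

$$
1\le\sum_jm_j\frac{\beta}{\Delta_j^*}\le\bar\Delta\sum_j\frac{m_j}{\Delta_j^*}.\qquad∎
$$

*Proof of Theorem 2.* Assume $\bar\Delta<\infty$. Since each $c_j$ is nondecreasing, (6) holds with $\bar\Delta$ in place of $\beta$. Apply (10) with $g=\Delta_j^{\rm TP}$, and use $\mathbb E(sZ-g)^+=se^{-g/s}$. ∎

*Proof of Theorem 3.* Consider the bufferless policy that abandons each update after $\tau$ units of service and then admits the next one. Its mean time between receptions is $\theta(\tau)$, and its received updates have mean age $u(\tau)$. Hence

$$
\Phi_j^*\le\phi_j:=\inf_\tau\big(\theta_j(\tau)+u_j(\tau)\big).
$$

The definition of $\phi_j$, applied at $\min(\tau,\phi_j)$, shows that for $S\sim F_j$ and all $\tau\in[0,\infty]$,

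$$
\mathbb E\big[(1-S/\phi_j)^+;\,S\le\tau\big]\le\frac{\delta+\mathbb E\min(S,\tau)}{\phi_j}. \tag{16}
$$

Fix $K$. We may assume $\mathbb ER_K<\infty$, since otherwise $\bar\Phi=\infty$. For a copy $i$ generated before $R_K$, condition as in Proposition 1. Let $\tau_i$ be the service it attains by the $K$th reception in the run where it never completes. In the actual run, it receives $\min(S_i,\tau_i)$ units of service by time $R_K$. If it causes reception $k\le K$, then $S_i\le\tau_i$ and $S_i\le U_k$.

Apply (16) with $\tau=\tau_i$ and sum over copies. Type $j$ receives at most $n_jR_K$ units of service. For a Poisson source, optional stopping shows that it has $r_j\lambda\,\mathbb ER_K$ copies on average. With $\Gamma=\sum_jm_j/\phi_j\ge\max_j1/\phi_j$, we obtain

$$
\mathbb E\sum_{k=1}^K(1-\Gamma U_k)\le\Gamma\,\mathbb ER_K .
$$

Since $\sum_{k=0}^K\Phi_k\ge R_K+\sum_{k=1}^KU_k$, it follows that $1/\bar\Phi\le\Gamma\le\sum_jm_j/\Phi_j^*$. ∎

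## VI. Extremal Examples and Numerical Values

*Proof of Theorem 4.* Both constructions divide time into frames of length $\eta$. Updates generated in a frame are served by the end of the next frame, and their service stops at the first completion among them. Frames yield a completion independently, with a common probability $\pi$. The gaps between successful frames are geometric, so

$$
\max\{\bar\Delta,\bar\Phi\}\le\eta/\pi+2\eta. \tag{17}
$$

**At-will source.** Let $F_j$ be exponential with mean $g_j$. Then $\theta_j\equiv g_j$, while $b_j,u_j\to0$ as $\tau\to0$. The three benchmarks are therefore at most $g_j$. They equal $g_j$, because the completions at one server can be realized as a subset of a Poisson process of rate $1/g_j$.

Start a fresh copy on every server at the beginning of each frame. Then $\pi=1-\exp(-\eta\sum_jn_j/g_j)$. Letting $\eta\to0$ in (17) gives the claim.

**Poisson source.** For large $\lambda$, put

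$$
d_j=\frac{n_j\delta}{r_j},\qquad p_j=\frac{d_j+\delta}{g_j}.
$$

Let a type $j$ requirement equal $d_j$ with probability $p_j$, and a large constant $M$ otherwise. The threshold $d_j$ has $\theta=g_j$ and $b,u\le d_j$. The three benchmarks are therefore at most $g_j+d_j$.

For a matching lower bound, consider any bufferless policy and only the updates generated after a given time, which may be deterministic or a reception time. Call it a *trial* when one of them attains $d_j$ units of service. Each trial succeeds with probability $p_j$, independently of the past. The update in each trial must have arrived after the previous trial. The time to the first completion is thus stochastically at least $\min(W,M)$, where

$$
W=\sum_{i=1}^{B}(d_j+E_i).
$$

Here $B$ is geometric with mean $1/p_j$, the $E_i$ are exponential with mean $\delta$, and all are independent. Thus $\mathbb EW=g_j$.

Starting at time $t-s$ gives $\Pr(\Delta(t)>s)\ge\Pr(W>s)$ for $s<\min(t,M)$. Starting at $R_k$ gives $\mathbb E\Phi_k\ge\mathbb E\min(W,M)$. All three benchmarks are consequently at least $\mathbb E\min(W,M)$. Choose $M$ so that this exceeds $g_j-\delta$ for every $j$. The benchmarks then tend to $g_j$ as $\lambda\to\infty$.

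In the parallel system, let $q$ be a multiple of every $n_j$ and take $\eta=q\delta$. Store the first $q$ arrivals of each frame, or all of them if there are fewer. In the next frame, give each of their type $j$ copies $d_j$ units of service. This work fits because $qr_jd_j=n_j\eta$.

Let $X_q$ be Poisson with mean $q$. Since $r_jp_j=m_j\delta/g_j$,

$$
\frac\pi\eta=\frac1{q\delta}\Big(1-\mathbb E\prod_j(1-p_j)^{r_j\min(X_q,q)}\Big)
\ \longrightarrow\ \frac{\mathbb E\min(X_q,q)}q\sum_j\frac{m_j}{g_j}
$$

as $\lambda\to\infty$. The first factor tends to one as $q\to\infty$, and (17) completes the proof. ∎

For one server type, put $x=\Delta^{\rm TP}/\bar\Delta$. Inequality (2) reads $x\le m(1+e^{-x})$, which implies $x\le m(1+e^{-m})$. The table lists the supremum of each gain over service laws, arrival rates and disciplines.

| $m$ | AoI gain over optimal preemption | AoI gain over tuned TP | PAoI gain over optimal preemption |
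|---|---|---|---|
| 2 | in $[2,\ 2.28]$ | in $[2,\ 2.28]$ | 2 |
| 3 | 3 | in $[3,\ 3.15]$ | 3 |
| 5 | 5 | in $[5,\ 5.04]$ | 5 |
| 10 | 10 | in $[10,\ 10.001]$ | 10 |

For example, take a Poisson source and four identical servers without replication. For every service law, no discipline can achieve less than $1/5.04$ of the best TP age given by the formulas of [3].

## VII. Conclusions

The optimal age of one preemptive server limits what any parallel system built from such servers can achieve. For independent service requirements that are unknown in advance, the largest gain in average AoI is $n+r$ with Poisson arrivals and $n$ with at-will generation, whenever that number is at least three. Unlike servers obey a reciprocal-sum law when none of them dominates, and PAoI obeys that law in all cases. Our argument does not decide whether the second entry of the maximum in (1) can be removed. Theorem 2 gives a slightly weaker bound in that range.
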